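# Exactly Distribution-Free Conditional Two-Sample Tests Using Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

### (Signs, Trees, and the Dimension of the Response)

**Abstract.** The ECMMD test of Chatterjee, Niu and Bhattacharya averages a four-point kernel over the edges of a nearest-neighbor graph, and is asymptotically distribution-free. With one neighbor and conditionally independent responses, keeping only the sign of the kernel gives an exact binomial null law. We ask when a sign per edge still detects every alternative. For the sign of a continuous kernel on a path-connected space, this happens if and only if the kernel induces a tree metric. Our main result covers all semialgebraic scores with finitely many values: one that characterizes equality of distributions exists if and only if the response space has dimension at most one. In particular, Lehmann's four-observation statistic has no semialgebraic multivariate analogue. If the paired responses may be dependent, a finite-valued Borel score that characterizes equality exists if and only if the response space is countable.

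## 1. Introduction

Let $(X_u,Y_u,Z_u)$, $1\le u\le n$, be i.i.d., with responses $X_u,Y_u$ in a Polish space $\mathcal X$ having at least three points. The paired conditional two-sample problem is to test
$$\boldsymbol H_0:\ P_{X|Z}=P_{Y|Z}\quad\text{almost surely}.$$
Chatterjee, Niu and Bhattacharya [3] estimate the expected conditional maximum mean discrepancy (ECMMD) by averaging
$$\mathsf H(x,y;x',y')=\mathsf K(x,x')+\mathsf K(y,y')-\mathsf K(x,y')-\mathsf K(x',y)$$
over observations whose covariates are neighbors. Here $\mathsf K$ is a positive definite kernel. Their studentized statistic is asymptotically normal, and their finite-sample test requires simulating from one of the conditional laws.

The classical way to make a studentized test exact is to replace its summands by their signs. This suggests a question: *can each edge report only a sign, without the test losing consistency?*

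**Example 1.1** (Real responses). For the Brownian kernel $\mathsf K(x,y)=|x|+|y|-|x-y|$, draw arrows from $x$ to $y$ and from $x'$ to $y'$. The sign of $\mathsf H$ is $1$ if the arrows overlap and point the same way, $-1$ if they overlap and point in opposite ways, and $0$ otherwise. For independent observations with continuous distribution functions $F$ and $G$, its mean is $\frac32\int(F-G)^2\,\mathrm d(F+G)$. This is essentially Lehmann's identity [10].

**Example 1.2** (Vector responses). In emulator validation the responses are usually vectors. Besides the sign of $\mathsf H$, one could score an edge by comparing interpoint distances, coordinatewise ranks or orientations. We will see that none of these scores works.

### 1.1. Summary of Results

The first three results concern conditionally independent responses, as in the simulation-based applications of [3].

- On the nearest-neighbor graph, every sign score has an exact binomial null law. The test is consistent against all dominated alternatives precisely when the mean of the score characterizes equality of distributions (Proposition 2.2).
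- For a continuous kernel on a path-connected space, the sign of $\mathsf H$ has this property if and only if the squared kernel distance is a tree metric (Theorem 3.1).
- A finite-valued semialgebraic score with this property exists if and only if $\dim\mathcal X\le1$ (Theorem 4.1). On $\mathbb R^p$, $p\ge2$, the failure already occurs among laws with bounded densities.
- Under arbitrary dependence within pairs, the corresponding property is attainable if and only if $\mathcal X$ is countable (Theorem 5.1).

### 1.2. Related Work

Exactly distribution-free graph tests for the unconditional problem include the runs test [15] and the cross-match test [11]. They rely on exchangeability of the pooled sample, which is unavailable given the covariates.

The sign in Example 1.1 is the building block of the sign covariance of Bergsma and Dassios [1]. They show by an example in $\mathbb R^8$ that its extension to metric spaces can be negative. Grünewald and Huang [8] use quartets in finite trees to prove that the sign covariance characterizes independence for all real bivariate laws. The sufficiency half of Theorem 3.1 is close to these works, and we claim no priority for the line or for finite trees. The new half is the converse.

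Kim, Balakrishnan and Wasserman [9] extend the Cramér–von Mises statistic to $\mathbb R^p$ using two observations from each sample. Their kernel involves angles and takes a continuum of values. Theorem 4.1 shows that no semialgebraic finite-valued substitute exists. We know of no earlier impossibility result of this kind.

## 2. Edge Scores and an Exact Test

**Definition 2.1.** A *score* is a Borel function $s(x,y;x',y')$ on $\mathcal X^4$ with finitely many values. Let
$$\Theta(P,Q)=\mathbb E\,s(X,Y;X',Y'),\qquad X,X'\sim P,\quad Y,Y'\sim Q\ \text{ independent}.$$
The score is *characteristic* if $\Theta(P,Q)=0$ exactly when $P=Q$. It is a *sign score* if its values lie in $\{-1,0,1\}$ and it changes sign under each of the swaps $x\leftrightarrow y$ and $x'\leftrightarrow y'$.

For a graph $G$ built from the covariates, write $s_{uv}=s(X_u,Y_u;X_v,Y_v)$ for an edge with $u<v$, and set
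$$T_n=\sum_{uv\in G}s_{uv},\qquad N_n=\sum_{uv\in G}|s_{uv}|.$$
The *sign test* reports the two-sided $p$-value of $(T_n+N_n)/2$ under $\mathrm{Bin}(N_n,\frac12)$. It is *consistent* if this $p$-value tends to zero in probability. For consistency we use the following assumption.

**Assumption 1.** The covariate is Euclidean and its interpoint distances are almost surely distinct. The laws $P_{XY|Z=z}$ are dominated by a common $\sigma$-finite measure.

**Proposition 2.2.** *Let $s$ be a sign score, and let $X,Y$ be conditionally independent given $Z$.*

1. *If $G$ is a forest, then under $\boldsymbol H_0$ and given $N_n$, we have $(T_n+N_n)/2\sim\mathrm{Bin}(N_n,\frac12)$ for every $n$.*
2. *Let $G$ be the undirected 1-NN graph, which is a forest. The sign test is consistent against every alternative satisfying Assumption 1 if and only if $s$ is characteristic.*

The proof is in Appendix A.

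**Remark 2.3.** Under conditional independence, random swaps also calibrate the ECMMD exactly, but the reference law depends on the data. Randomly rounding a bounded $\mathsf H$ gives fair signs, but the resulting test is randomized. Our question concerns deterministic scores.

## 3. The Sign of the ECMMD Kernel

Let $\rho(x,y)=\mathsf K(x,x)+\mathsf K(y,y)-2\mathsf K(x,y)$, so that
$$2\mathsf H(x,y;x',y')=\rho(x,y')+\rho(x',y)-\rho(x,x')-\rho(y,y').$$
We call $\rho$ a *tree metric* if, for any four points, the two largest of
$$\rho(x,x')+\rho(y,y'),\qquad \rho(x,y')+\rho(x',y),\qquad \rho(x,y)+\rho(x',y')\tag{3.1}$$
are equal. Equivalently, $(\mathcal X,\rho)$ embeds isometrically in a real tree [6, Chapter 3].

**Theorem 3.1.** *Let $\mathsf K$ be continuous, with $\rho(x,y)>0$ for $x\neq y$. If $\rho$ is a tree metric, then $\operatorname{sign}\mathsf H$ is characteristic. If $\mathcal X$ is path-connected, the converse holds.*

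The proof, in Appendix B, shows that a characteristic sign forces $\rho$ to be additive along every arc. This has two consequences.

- No continuous kernel works on a space containing a circle, because each of three points on a circle lies on an arc between the other two.
- On $\mathbb R$ one must have $\rho(x,y)=|\psi(x)-\psi(y)|$ with $\psi$ strictly increasing. All such kernels give the score of Example 1.1. The Gaussian and Laplace kernels fail.

**Remark 3.2.** On the line, taking signs has a moderate cost. Let $(F+G)/2$ be uniform on $[0,1]$, $\mathsf K(x,y)=\min(x,y)$ and $I=\int_0^1(F-G)^2$. Then $\mathsf H$ has mean $I$ and null variance $4\iint(\min(s,t)-st)^2\,\mathrm ds\,\mathrm dt=2/45$. Its sign has mean $3I$ and null variance $2/3$. The sign therefore retains $3/5$ of the squared signal-to-noise ratio per edge.

## 4. General Scores and the Dimension of the Response

Theorem 3.1 leaves open the possibility of a better score that does not come from a kernel. Some regularity must be imposed, since a Borel isomorphism transports Example 1.1 to any uncountable Polish space.

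A score is *semialgebraic* if its value is determined by finitely many polynomial inequalities in the four points. This covers comparisons of distances, ranks and orientations, and any finite decision tree built from them. No invariance or antisymmetry is assumed.

**Theorem 4.1.** *A semialgebraic set $\mathcal X$ carries a characteristic semialgebraic score if and only if $\dim\mathcal X\le1$. In that case it carries one that is a sign score.*

*Moreover, let $p\ge2$ and let $\mathcal D$ be the set of laws on $\mathbb R^p$ with bounded, compactly supported densities. If a semialgebraic score has $\Theta(P,P)=0$ for all $P\in\mathcal D$, then $\Theta(P,Q)=0$ for some distinct $P,Q\in\mathcal D$.*

The proof is in Appendix C and has three steps.

- A characteristic score generates positive semidefinite kernels. Grothendieck's double-limit argument [7] then shows that every hypersurface across which the symmetrized score jumps involves at most two of the four points.
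- A cyclic identity shows that the jump is determined, up to finitely many choices, by either of these two points alone. It therefore depends on only one real parameter.
- When $p\ge2$, finitely many one-parameter families cannot detect every perturbation of a density. This uses the classical derivative count from the theory of linear superpositions (see [14]).

The theorem also applies to the unconditional problem. Call a test *strictly unbiased* if it rejects with probability at most $\alpha$ when $P=Q$, and with probability greater than $\alpha$ when $P\ne Q$. For continuous laws on the line, Lehmann's test rejects when $X,X'$ both lie below, or both lie above, $Y$ and $Y'$. It is strictly unbiased at level $1/3$.

**Corollary 4.2.** *For $p\ge2$, no test based on two observations from each sample and having a semialgebraic rejection region is strictly unbiased on $\mathcal D$, at any level.*

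Indeed, letting $Q\to P$ along a segment shows that such a region $E$ has probability exactly $\alpha$ under every null. Now apply Theorem 4.1 to $\mathbf 1_E-\alpha$.

**Remark 4.3.** One more response removes the obstruction. With $\le$ read coordinatewise and $X''\sim P$ independent, the variable
$$(\mathbf 1\{X\le X''\}-\mathbf 1\{Y\le X''\})(\mathbf 1\{X'\le X''\}-\mathbf 1\{Y'\le X''\})$$
has mean $\int(F-G)^2\,\mathrm dP$. Suppose this vanishes and $P,Q$ have densities. Then $P$-almost every point $t$ is a density point of $\{F=G\}$. For all small $h$, there is therefore a cube of side $h$, within distance $O(h)$ of $t$, whose corners all lie in that set. These cubes have equal $P$ and $Q$ mass. By Lebesgue differentiation the densities agree $P$-almost everywhere, so $P=Q$.

## 5. Dependent Pairs

The hypothesis in [3] allows any dependence between $X$ and $Y$ given $Z$. For a law $\pi$ on $\mathcal X^2$, write $\Theta(\pi)=\iint s\,\mathrm d\pi\,\mathrm d\pi$. Call $s$ *strongly characteristic* if $\Theta(\pi)=0$ exactly when the marginals of $\pi$ agree.

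**Theorem 5.1.** *A strongly characteristic score exists if and only if $\mathcal X$ is countable. For $\mathcal X\subseteq\mathbb N$,*
$$s(x,y;x',y')=\mathbf 1\{x\le x'\}+\mathbf 1\{y\le y'\}-\mathbf 1\{x\le y'\}-\mathbf 1\{y\le x'\}\tag{5.1}$$
*is a sign score with $\Theta(\pi)=\frac12\sum_x(P\{x\}-Q\{x\})^2$, where $P,Q$ are the marginals of $\pi$. On a maximal matching of the 1-NN graph, chosen from the covariates alone, its sign test has the exact binomial null law for every coupling, and is consistent under Assumption 1.*

The proof is in Appendix D. Note that the population target of (5.1) is half the squared ECMMD for the kernel $\mathbf 1\{x=y\}$.

## Appendix A. Preliminary Lemmas and Proof of Proposition 2.2

A measure written as an argument of a function denotes integration in that argument. Let $R(x,x';y,y')$ be the average of $s(x,y;x',y')$ over the swaps $x\leftrightarrow x'$ and $y\leftrightarrow y'$. Then $\Theta(P,Q)=R(P,P;Q,Q)$.

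In the next two lemmas, $\mathcal C$ is either the set of all laws on $\mathcal X$ or the set $\mathcal D$.

**Lemma A.1.** *If $s$ is characteristic on $\mathcal C$, then $\Theta$ has constant sign on pairs $P\ne Q$ in $\mathcal C$. If $s$ is strongly characteristic, then $\Theta$ has constant sign on laws with unequal marginals.*

*Proof.* Along a segment of pairs, $\Theta$ is a polynomial. The segment avoids $P=Q$ if the differences $P-Q$ at its endpoints are linearly independent. If they are collinear, pass through a third pair whose difference is not collinear with them. The second claim is proved in the same way, using the difference of the marginals. ∎

Replacing $s$ by $-s$ if necessary, we may thus take $\Theta\ge0$.

**Lemma A.2.** *Suppose $\Theta\ge0$ on $\mathcal C^2$ and $\Theta(P,P)=0$ on $\mathcal C$. For $\mu$ and $M\ge0$ in the linear span of $\mathcal C$,*
$$R(\mu,M;M,M)=0,\qquad R(\mu,\mu;M,M)\ge0.$$

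*Proof.* First let $|\mu|\le CM$ for some constant $C$. By homogeneity, the quadratic $t\mapsto R(M+t\mu,M+t\mu;M,M)$ is nonnegative near $0$ and vanishes at $0$. Both claims follow. In general, apply this to $M+\eta|\mu|$ and let $\eta\downarrow0$. ∎

### A.1. Proof of Proposition 2.2

Under $\boldsymbol H_0$, swapping the pairs according to independent fair signs $\xi_u$ preserves the law of the data. It multiplies $s_{uv}$ by $\xi_u\xi_v$. Rooting each component of the forest shows that these products are independent fair signs. This proves (1).

For (2), write $\pi_u=P_{XY|Z=Z_u}$ and $\theta_u=\Theta(\pi_u)$, and let $N(u)$ be the nearest neighbor of $u$. We use three standard facts [12; 5, Chapter 5], with $C$ depending only on the covariate dimension:

- the 1-NN graph has degrees at most $C$;
- $\mathbb Ef(Z_{N(1)})\le C\,\mathbb Ef(Z_1)$ for $f\ge0$;
- $Z_{N(1)}\to Z_1$ almost surely.

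By Assumption 1, $z\mapsto P_{XY|Z=z}$ is a bounded measurable map into a separable $L^1$ space. Approximating it in mean by bounded continuous maps and using the last two facts gives, in total variation norm,
$$\sum_u\|\pi_u-\pi_{N(u)}\|=o_P(n).$$
Bounded degrees give $\operatorname{Var}(T_n\mid Z_1,\dots,Z_n)=O(n)$. Hence
$$T_n=\tfrac12\sum_{uv\in G}(\theta_u+\theta_v)+o_P(n).\tag{A.1}$$

Suppose $s$ is characteristic, with $\Theta\ge0$. Every vertex lies on an edge, so $T_n\ge\frac n2\mathbb E\theta_1-o_P(n)$. Under an alternative, $\mathbb E\theta_1>0$. Since $N_n\le n$, the $p$-value tends to zero.

Otherwise, since a sign score has $\Theta(P,P)=0$, there are $P\ne Q$ with $\Theta(P,Q)=0$. Take $(X,Y)\sim P\otimes Q$ independent of $Z$. Then $T_n=O_P(\sqrt n)$. Either all scores vanish almost surely or $N_n$ is of order $n$. In neither case does the $p$-value tend to zero. ∎

## Appendix B. Proof of Theorem 3.1

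### B.1. Sufficiency

Embed $(\mathcal X,\rho)$ in a complete separable real tree $\mathcal T$. The embedding is a Borel injection, so distinct laws remain distinct. We work on $\mathcal T$.

Set $\Delta=P-Q$ and $M=(P+Q)/2$. Antisymmetry gives $\Theta(P,Q)=s(\Delta,M;\Delta,M)$.

Fix $y,y'$, and let $\mathrm{pr}$ be the nearest-point projection onto the segment $[y,y']$.

- The score is $1$ when the first sum in (3.1) is the strict minimum. This means that $x,x'$ lie in the same component of $\mathcal T\setminus[y,y']$.
- The score is $-1$ when the second sum is the strict minimum, or equivalently is smaller than the third. This means that $\mathrm{pr}(x)$ is strictly closer to $y'$ than $\mathrm{pr}(x')$ is.

Since $\Delta(\mathcal T)=0$, symmetry shows that the second event has $\Delta\otimes\Delta$-measure $-\frac12\sum_t\Delta(\mathrm{pr}=t)^2$. Therefore
$$\Theta(P,Q)=\iint\Big[\sum_C\Delta(C)^2+\frac12\sum_{t\in[y,y']}\Delta(\mathrm{pr}=t)^2\Big]M(\mathrm dy)M(\mathrm dy'),\tag{B.1}$$
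where $C$ ranges over the countably many components of $\mathcal T\setminus[y,y']$.

Suppose (B.1) vanishes, and draw $o,y_1,y_2,\ldots$ independently from $M$. Almost surely the following hold:

- the integrand vanishes at every $(o,y_j)$;
- the $y_j$ are dense in the support of $M$ and include all its atoms;
- the $y_i$ lying on $[o,y_j]$ are dense in the support of $M$ restricted to that segment.

Fix such a realization and let $U_v=\{x:v\in[o,x]\}$. We show that $\Delta(U_v)=0$ for every $v$.

On $[o,y_j]$, consider $g(v)=\Delta(U_v)$. The projection of $\Delta$ has no atoms, so $g$ is continuous. It vanishes at each $y_i$ on the segment, including $y_j$, because $U_{y_i}$ is a fibre of the projection onto $[o,y_i]$. Hence it vanishes on the support of the restricted measure. It is constant on each complementary interval, since every component attached to that interval has $\Delta(C)=0$. Thus $g\equiv0$.

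If $v$ lies on none of these segments, then $U_v$ contains no $y_j$. The set $U_v\setminus\{v\}$ is open and $v$ is not an atom, so $M(U_v)=0$. Again $\Delta(U_v)=0$.

Any two sets $U_v$ are nested or disjoint. By separability, countably many of them separate points, so they generate the Borel $\sigma$-field. Hence $\Delta=0$.

### B.2. Necessity

Suppose $s=\operatorname{sign}\mathsf H$ is characteristic. Since $\Theta(\delta_x,\delta_y)=1$ for $x\ne y$, Lemma A.1 gives $\Theta\ge0$. Put
$$\gamma_o(x,x')=\rho(x,o)+\rho(x',o)-\rho(x,x')=2\mathsf H(x,o;x',o).$$
If $\gamma_o(x,x')<0$, then $\Theta(\frac12(\delta_x+\delta_{x'}),\delta_o)=\frac14(1+1-2)=0$, which is impossible. So $\gamma\ge0$.

By Lemma A.2, each $k_M=R(\cdot,\cdot\,;M,M)$ is a positive semidefinite kernel. If such a kernel is constant near each diagonal point of a connected set, its feature map is locally constant there, and hence constant.

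Take an arc in $\mathcal X$ and identify it with $[0,1]$. For $0<o<1$, the kernel $k_{\delta_o}=\operatorname{sign}\gamma_o$ equals $1$ near every $(x,x)$ with $x\ne o$. Its feature map is therefore constant on each side of $o$, and
$$\operatorname{sign}\gamma_o(x,x')=\operatorname{sign}\gamma_o(0,1)\qquad\text{for }x<o<x'.\tag{B.2}$$

Suppose $\gamma_o(0,1)>0$ for some $o$. By continuity and (B.2), there are $y<y'$ with $\gamma_x(y,y')>0$ for every $x\in(y,y')$. Take $M=\delta_y+\delta_{y'}$. Since $2\mathsf H(x,y;x,y')=\gamma_x(y,y')$, all four signs making up $k_M$ equal $1$ near the diagonal of $(y,y')^2$. Hence $k_M=4$ on this whole square.

In particular, $\mathsf H(x,y';x',y)>0$ for all $x,x'\in(y,y')$. Letting $x\to y$ and $x'\to y'$ gives $-\rho(y,y')\ge0$, a contradiction. Thus $\rho$ is additive along every arc.

Finally, path-connected metric spaces are arc-connected. Given four points, join the first two by an arc. Join each remaining point to the set already built by an arc stopped at its first contact. The result is a finite tree on which $\rho$ is path length. The four-point condition follows. ∎

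## Appendix C. Proof of Theorem 4.1

We use standard facts about semialgebraic sets [2, 13]:

- quantifier elimination, cell decomposition and the fibre dimension formula;
- uniform bounds on the number of connected components in a family;
- smoothness of semialgebraic functions on a dense open set;
- semialgebraic choice of representatives for a semialgebraic equivalence relation.

We also use the theorem of [4] that the volume of the fibres of a bounded semialgebraic family is a polynomial in globally subanalytic functions of the parameter and their logarithms. In particular, this volume is smooth on a dense open set of parameters.

A semialgebraic set of dimension at most one has a semialgebraic injection into $\mathbb R$. Pulling back the score of Example 1.1 gives a characteristic sign score, by Theorem 3.1. A set of dimension $p\ge2$ contains a semialgebraic copy of $\mathbb R^p$, so it remains to prove the last assertion of the theorem.

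Suppose, for contradiction, that $s$ is characteristic on $\mathcal D$. By Lemma A.1, assume $\Theta\ge0$. Polarizing the first identity of Lemma A.2 in $M$ gives
$$R(x,x';y,y')+R(x,y;x',y')+R(x,y';y,x')=0\quad\text{a.e.}\tag{C.1}$$
Add the versions of (C.1) with $x$ and with $x'$ in the first position, and subtract those with $y$ and with $y'$ there. This gives
$$R(x,x';y,y')=R(y,y';x,x')\quad\text{a.e.}\tag{C.2}$$

### C.1. Where the Score Can Jump

Let $f$ be a finite-valued semialgebraic function on a Euclidean space. An irreducible polynomial $F$ is a *wall* of $f$ if, near some regular zero of $F$, the function $f$ equals different constants almost everywhere on $\{F>0\}$ and $\{F<0\}$.

Coprime polynomials have a common zero set of codimension at least two. Hence, if $f$ is locally constant off the zero set of a polynomial, every wall divides that polynomial. In particular there are finitely many walls, up to scalars. Conversely, $f$ agrees almost everywhere with a function that is locally constant off the zero sets of its walls. This is because closed semialgebraic sets of codimension at least two do not disconnect connected open sets.

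**Lemma C.1.** *No wall of $R$ depends on both $x$ and $x'$, or on both $y$ and $y'$.*

*Proof.* Suppose a wall $F$ depends on both $x$ and $x'$. Its nonzero partial derivatives are not divisible by $F$. So there is a regular zero $(x_0,x_0',y,y')$ at which $\nabla_xF\ne0$ and $\nabla_{x'}F\ne0$, and near which $R$ takes values $\alpha\ne\beta$ on the two sides.

By the implicit function theorem, there are directions $e,e'$ such that $F(x_0+\sigma e,x_0'+\tau e',y,y')$ locally has the sign of $\sigma-\varphi(\tau)$, with $\varphi$ strictly increasing. Choose interlacing increasing sequences $\sigma_i$ and $\varphi(\tau_j)$. This gives points $x_i,x_j'$ such that, almost everywhere near $(x_i,x_j';y,y')$, the function $R$ equals $\alpha$ if $i>j$ and $\beta$ if $i\le j$.

Let $\mu_i,\nu_j,M,M'$ be uniform on the balls of radius $\eta$ about $x_i,x_j',y,y'$. We have
$$2R(\cdot,\cdot\,;M,M')=R(\cdot,\cdot\,;M+M',M+M')-R(\cdot,\cdot\,;M,M)-R(\cdot,\cdot\,;M',M').$$
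By Lemma A.2, each of the three forms on the right gives a positive semidefinite matrix indexed by the $\mu_i$ and $\nu_j$. Their entries are uniformly bounded. Let $\eta\to0$ along a sequence on which all entries converge, and write the three limits as Gram matrices. Taking a direct sum with appropriate signs yields bounded Hilbert space vectors with
$$\langle u_i,v_j\rangle=\alpha\quad(i>j),\qquad \langle u_i,v_j\rangle=\beta\quad(i\le j).$$
Along weakly convergent subsequences the two iterated limits agree, so $\alpha=\beta$. This is a contradiction. The claim for $y,y'$ follows from (C.2). ∎

Each wall is thus a polynomial in at most one of $x,x'$ and at most one of $y,y'$. Let $\Phi(x,y)$ be the squarefree product of these polynomials and their transposes, so that $\Phi(y,x)=\pm\Phi(x,y)$. After a semialgebraic change on a null set, $R$ is locally constant on
$$\Omega=\{\Phi(x,y)\Phi(x,y')\Phi(x',y)\Phi(x',y')\ne0\}.$$
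Identity (C.1) then holds whenever $\Phi$ is nonzero on all six pairs of points.

### C.2. The Jumps Depend on One Parameter

Let $\partial_1$ be the derivative in the first coordinate of $x$, and let $e_1$ be the corresponding unit vector. Define
$$W=\{(x,y):\ \Phi(x,y)=0,\ \ \partial_1\Phi(x,y)\ne0,\ \ \Phi(x,\cdot)\not\equiv0\}.$$
For $(x,y)\in W$, define the jump
$$J_{x,y}(x',y')=\lim_{\eta\downarrow0}\big[R(x+\eta e_1,x';y,y')-R(x-\eta e_1,x';y,y')\big].$$
The limit exists, is jointly semialgebraic, and takes values in a fixed finite set. We identify two jumps if they agree for almost every $(x',y')$.

**Lemma C.2.** *There are a semialgebraic partition $W=W_1\cup\dots\cup W_m$ and semialgebraic functions $\psi_\kappa:\mathbb R^p\to\mathbb R$ such that, outside a subset of $W_\kappa$ of dimension at most $2p-2$, the jump $J_{x,y}$ is determined by $\psi_\kappa(x)$.*

*Proof.* Fix $(x,y)\in W$. The function $J_{x,y}$ is locally constant off the zero set of the nonzero polynomial
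$$\Phi(x,y')\Phi(x',y)\Phi(x',y').$$
For almost every $(x',y')$, the point $(x,y;x',y')$ lies in $\Omega$, so the middle term of (C.1) does not jump. Taking jumps in (C.1) gives
$$J_{x,y}(x',y')=-J_{x,y}(y',x')\quad\text{a.e.}$$
The walls of $J_{x,y}$ must therefore also divide $\Phi(x,x')\Phi(y',y)\Phi(x',y')$.

Consider separately walls that involve only $x'$, only $y'$, or both. In each case the wall divides both of
$$\Phi(x',y')\Phi(x,x')\Phi(x,y')\qquad\text{and}\qquad\Phi(x',y')\Phi(y,x')\Phi(y,y').$$
The first polynomial does not involve $y$, and the second does not involve $x$. The complements of their zero sets have a bounded number of components. Hence only boundedly many jumps occur for each fixed $x$, and likewise for each fixed $y$.

Equality of jumps is a semialgebraic equivalence relation on $W$, since it says that the set where they differ has empty interior. Let $r:W\to W$ choose representatives semialgebraically. Record the lexicographic rank of $r(x,y)$ among the values of $r$ with the same $x$, and its rank among those with the same $y$. Partition $W$ by this pair of ranks. On each part,
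$$r(x,y)=f_\kappa(x)=g_\kappa(y)$$
for semialgebraic maps $f_\kappa$ and $g_\kappa$.

Let $E_\kappa=\{z:\dim f_\kappa^{-1}(z)\ge p-1\}$. The fibre dimension formula gives $\dim E_\kappa\le1$. The part of $W_\kappa$ where $r\notin E_\kappa$ has fibres of dimension at most $p-2$ over $y$, so it has dimension at most $2p-2$. Define $\psi_\kappa$ by composing $f_\kappa$ with a semialgebraic injection $E_\kappa\to\mathbb R$, and extend it by zero. ∎

### C.3. An Undetectable Perturbation

**Lemma C.3.** *Let $\omega_\kappa,\psi_\kappa$, $1\le\kappa\le m$, be smooth on a ball $D\subset\mathbb R^p$, where $p\ge2$. There is a nonzero $v\in C_c^\infty(D)$ such that $\int v\,\omega_\kappa\,h(\psi_\kappa)=0$ for every $\kappa$ and every bounded Borel $h$.*

*Proof.* For smooth $h$ and $|\alpha|\le N$,
$$\partial^\alpha\big(\omega_\kappa h(\psi_\kappa)\big)=\sum_{l=0}^Nc_{\alpha\kappa l}\,h^{(l)}(\psi_\kappa),$$
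with smooth coefficients that do not depend on $h$. The system $\sum_\alpha\lambda_\alpha c_{\alpha\kappa l}=0$ has $m(N+1)$ equations and at least $(N+1)(N+2)/2$ unknowns.

Take $N=2m$. On a smaller ball where the rank is constant, the system has a smooth nonzero solution. The nonzero operator $L=\sum\lambda_\alpha\partial^\alpha$ then annihilates every $\omega_\kappa h(\psi_\kappa)$. Choose a test function $\chi$ on that ball with $v=L^*\chi\ne0$. Integration by parts proves the claim for smooth $h$. Thus the image of the measure $v\omega_\kappa\,\mathrm dx$ under $\psi_\kappa$ is zero, which proves it for Borel $h$. ∎

### C.4. Completing the Proof

Let $M$ be uniform on $B=[0,1]^p$, and write $x=(x_1,x_*)$. Define a measure on $W\cap B^2$ by
$$\Lambda(E)=\iint\#\{x_1:(x,y)\in E\}\,\mathrm dx_*\,\mathrm dy.$$
The count is at most $\deg\Phi$, so $\Lambda$ is finite. It vanishes on semialgebraic sets of dimension at most $2p-2$. Put
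$$\Gamma_\kappa(x)=\int_B\#\{t\in[0,x_1]:((t,x_*),y)\in W_\kappa\}\,\mathrm dy.$$
This is a finite sum of volumes of fibres of bounded semialgebraic families.

We can therefore choose a ball $D\subset B$ on which every $\Gamma_\kappa$ and $\psi_\kappa$ is smooth and $\Phi(x,\cdot)\not\equiv0$. On $D$, the $x$-marginal of $\Lambda$ restricted to $W_\kappa$ has the smooth density $\omega_\kappa=\partial_1\Gamma_\kappa$.

Take $v$ from Lemma C.3, scaled so that $|\partial_1v|\le1$, and set $\mu=\partial_1v\,\mathrm dx$. Then $\mu\ne0$, it has total mass zero, and $M+\mu\in\mathcal D$.

For almost every $(x_*,x',y,y')$, the function $x_1\mapsto R(x,x';y,y')$ is piecewise constant. Inside $D$ it can jump only at roots of $\Phi(x,y)$ or $\Phi(x,y')$. Almost everywhere, these roots are simple because $\Phi$ is squarefree, and the two sets of roots are disjoint because $\Phi(x,\cdot)\not\equiv0$.

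Integrate by parts in $x_1$. The two sets of roots contribute equally, so Lemma A.2 gives
$$\Theta(M+\mu,M)=R(\mu,\mu;M,M)=-2\int v(x)\,J_{x,y}(\mu,M)\,\mathrm d\Lambda(x,y).$$
By Lemma C.2, $J_{x,y}(\mu,M)=h_\kappa(\psi_\kappa(x))$ for $\Lambda$-almost every $(x,y)\in W_\kappa$. The functions $h_\kappa$ are bounded, and they are Borel because the representatives were chosen semialgebraically. Hence
$$\Theta(M+\mu,M)=-2\sum_{\kappa=1}^m\int_Dv\,\omega_\kappa\,h_\kappa(\psi_\kappa)\,\mathrm dx=0.$$
The dependence of $h_\kappa$ on $v$ is harmless, since Lemma C.3 covers every bounded Borel function. This contradicts the assumption that $s$ is characteristic on $\mathcal D$. ∎

## Appendix D. Proof of Theorem 5.1

### D.1. Countable Spaces

The score (5.1) equals $f(x')-f(y')$, where $f(t)=\mathbf 1\{x\le t\}-\mathbf 1\{y\le t\}$. The range of $f$ lies in $\{0,1\}$ or in $\{0,-1\}$, so (5.1) is a sign score. With $\Delta=P-Q$, which has total mass zero,
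$$\Theta(\pi)=\sum_{x\le x'}\Delta\{x\}\Delta\{x'\}=\tfrac12\sum_x\Delta\{x\}^2.$$

Given the covariates, the scores on a matching are independent. Under $\boldsymbol H_0$ each has mean zero, so the values $1$ and $-1$ are equally likely. This gives the binomial law.

For consistency, (A.1) holds for the matching by the same proof. By maximality, one of $u$ and $N(u)$ is matched, for every $u$. Degrees are bounded and $\sum_u|\theta_u-\theta_{N(u)}|=o_P(n)$. Hence $T_n\ge c\sum_u\theta_u-o_P(n)$ for some $c>0$, and the $p$-value tends to zero.

### D.2. Uncountable Spaces

Suppose $s$ is strongly characteristic. We may assume that it is symmetric in its two pairs and, by Lemma A.1, that $\Theta\ge0$. Fix $o\in\mathcal X$ and put $A(x,x')=s(x,o;x',o)$.

Let $\Delta\ne0$ be a signed measure of total mass zero, and let $Q$ be the law proportional to $|\Delta|$. For small $|t|$, consider
$$\pi_t=\tfrac12\big((Q+t\Delta)\otimes\delta_o+\delta_o\otimes Q\big).$$
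The quadratic $\Theta(\pi_t)$ is nonnegative and vanishes only at $t=0$. Hence
$$A(\Delta,\Delta)>0.\tag{D.1}$$
It follows that $k(x,x')=A(\delta_x-\delta_o,\delta_{x'}-\delta_o)$ is a finite-valued positive semidefinite kernel. Let $\phi$ be its feature map.

An uncountable Polish space carries a nonatomic law $\nu$. Let $\mathcal H_0$ be the closure of the set of weak integrals $\int f\phi\,\mathrm d\nu$, for $f\in L^2(\nu)$. This space is separable. Let $\phi_0$ be the projection of $\phi$ onto it.

For $h\perp\mathcal H_0$ we have $\langle\phi(x),h\rangle=0$ for $\nu$-almost every $x$. Taking $h=\phi(x')-\phi_0(x')$ and using Fubini's theorem gives
$$k(x,x')=\langle\phi_0(x),\phi_0(x')\rangle\qquad\nu\otimes\nu\text{-a.e.}$$
By continuity, inner products between points in the support of the law of $\phi_0$ take only finitely many values. That support is therefore discrete, and hence countable.

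So $\phi_0$ is constant on a set of positive $\nu$-measure. Split this set into two parts of equal measure, and let $\Delta$ be the difference of the restrictions of $\nu$ to them. Then $A(\Delta,\Delta)=k(\Delta,\Delta)=0$, contradicting (D.1). ∎
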